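# How Much Restricted Isometry Does Stochastic Gradient Descent Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex matrix recovery has no spurious local minima when its restricted isometry (RIP) constant is below $1/2$, and it can have them above $1/2$. This settles the landscape but not the algorithm, since randomly initialized stochastic gradient descent (SGD) might miss the spurious minima that exist. We determine the RIP threshold of the algorithm itself, for small constant step sizes and a tuned initialization scale. In rank one, the threshold is exactly $1/\sqrt2$, the constant of the convex relaxation. Below it, SGD started from a small random point recovers the ground truth in polynomial time, even when spurious local minima are present. In every rank $r\ge2$, the threshold is exactly $1/2$. Above it, we construct instances on which SGD converges to a spurious local minimum with probability arbitrarily close to one, from the standard Gaussian and from every smaller scale. When the search rank is a fixed multiple of $r$, the threshold of SGD converges to that of the landscape as $r\to\infty$.

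## 1 Introduction

Matrix sensing asks for an $n\times n$ matrix $Z\succeq0$ of rank $r$, given symmetric matrices $A_1,\dots,A_m$ and the numbers $b_i=\langle A_i,Z\rangle$. Write $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$. The nonconvex approach picks a search rank $k$ with $r\le k\le n$ and solves
$$\underset{x\in\mathbb R^{n\times k}}{\text{minimize}}\quad f(x)=\frac14\|\mathcal A(xx^T)-b\|^2=\frac1m\sum_{i=1}^mf_i(x),\qquad f_i(x)=\frac m4\langle A_i,xx^T-Z\rangle^2.\tag{1}$$
The standard algorithm is randomly initialized SGD:
$$x_0=\alpha\Gamma,\qquad x_{t+1}=x_t-\eta\nabla f_{i_t}(x_t).\tag{2}$$
Here $\Gamma$ has independent standard Gaussian entries, and the indices $i_t$ are independent and uniform.

**Definition 1 (Restricted isometry property).** The map $\mathcal A$ satisfies $(p,\delta)$-RIP if
$$(1-\delta)\|X\|_F^2\le\|\mathcal A(X)\|^2\le(1+\delta)\|X\|_F^2$$
for every symmetric $X$ of rank at most $p$.

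Rescaling $\mathcal A$ only rescales $\eta$, so this normalization loses nothing. The best global guarantee for (1) is due to Zhang [22], following [2, 4, 24, 25].

**Theorem 2 (No spurious local minima [22, Theorem 1.2 and Proposition 1.4]).** *Let $\mathcal A$ satisfy $(k+r,\delta)$-RIP with*
$$\delta<\delta_{\rm land}(r,k):=\frac1{1+\sqrt{r/k}}.$$
*Then every $x$ with $\nabla f(x)=0$ and $\nabla^2f(x)\succeq0$ satisfies $xx^T=Z$.*

(In [22], RIP is also imposed on nonsymmetric matrices. To obtain the form above, restrict to the joint column space of $x$ and $Z$, and append isometric measurements of the skew-symmetric part. These do not change $f$.)

### 1.1 Is a benign landscape necessary?

For $k=r$, the constant $\delta_{\rm land}=1/2$ cannot be improved. Zhang, Josz, Sojoudi and Lavaei [24] found a rank-one instance with $\delta=1/2$ and a spurious second-order critical point, and SGD failed on it in 12% of their trials. Yet SGD succeeded in every trial on much worse conditioned instances that also had spurious minima. They asked whether SGD owes its success to the landscape or to a global property of its own.

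Statements about critical points cannot decide this, because a random trajectory may never approach a given minimum. We therefore ask the question about the algorithm.

**What is the largest RIP constant under which randomly initialized SGD is guaranteed to recover the ground truth?**

We take the step size to be small and let the user tune the scale $\alpha$ to the instance. The success probability at scale $\alpha$ is
$$P(\alpha)=\lim_{\varepsilon\downarrow0}\ \liminf_{\eta\downarrow0}\ \Pr\Big\{\inf_{t\ge0}\|x_tx_t^T-Z\|_F\le\varepsilon\Big\}.$$
The infimum runs over all time for each fixed $\eta$. An escape caused by sampling noise thus counts as a success, however long it takes.

**Definition 3.** The threshold $\delta_{\rm SGD}(r,k)$ is the supremum of all $\delta$ such that $\sup_{0<\alpha\le1}P(\alpha)=1$ for every $(k+r,\delta)$-RIP instance of rank $r$, in every dimension.

### 1.2 Our results

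We determine the threshold in every rank when $k=r$.

**Theorem 4 (Sharp thresholds).** *We have*
$$\delta_{\rm SGD}(1,1)=\frac1{\sqrt2},\qquad\delta_{\rm SGD}(r,r)=\frac12\quad\text{for every }r\ge2.$$
*Moreover, for every $\delta<1$ above the threshold and every $\varepsilon>0$, a single instance satisfying $(n,\delta)$-RIP has $P(\alpha)\le\varepsilon$ for all $\alpha\in(0,1]$.*

In rank one, a benign landscape is therefore unnecessary. The admissible condition number $\kappa=(1+\delta)/(1-\delta)$ grows from $3$ to $3+2\sqrt2$. In particular, the failure rate in the example of [24] tends to zero as the initialization and the step size shrink. In every higher rank, the worst-case advantage disappears.

Raising the search rank does not restore it when $r$ is large.

**Theorem 5 (Overparameterization).** *For all $k\ge r\ge1$,*
$$\delta_{\rm land}(r,k)\le\delta_{\rm SGD}(r,k)\le\sqrt{\frac k{k+r}}.$$
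*If $j=\lceil\sqrt{3k}\,\rceil$ is less than $r$, then also $\delta_{\rm SGD}(r,k)\le\delta_{\rm land}(r-j,k-j)$.*

Thus $\delta_{\rm SGD}-\delta_{\rm land}\to0$ as $r\to\infty$ with $k/r$ bounded. For a fixed condition number $\kappa>3$, the search rank that SGD needs is
$$k=(1+o(1))\,\tfrac14(\kappa-1)^2\,r.$$
The quadratic dependence on $\kappa$ in landscape guarantees [22, 23], including its constant, is a requirement of the algorithm as well.

### 1.3 Related work

**Landscape thresholds.** The value $1/2$ was conjectured in [24], proved in rank one in [25], and proved in all ranks in [22]. Overparameterized spurious points are constructed in [22, 23, 11]. Our spurious minimum is of the same type. The new part is a mechanism that steers random trajectories into it at no cost in the RIP constant. Yalcin et al. [19] showed that gradient methods can fail with high probability in matrix completion, where RIP does not hold.

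**Comparison to convex recovery.** Cai and Zhang [3] proved that nuclear norm minimization succeeds under RIP of order $tr$, for $t\ge4/3$, when $\delta<\sqrt{(t-1)/t}$. No larger constant works for all ranks. At order $k+r$ their constant is $\sqrt{k/(k+r)}$. Our results say that SGD attains it for $k=r=1$, never exceeds it, and falls strictly short of it for $k=r\ge2$.

**Small initialization.** Recovery from a small initial point has been studied in [5, 9, 10, 14, 6]. The RIP guarantees in this literature require a sufficiently small constant. We borrow from [10, 14] the view of the first phase as a power method. Guarantees from a good initial point appear in [15, 25, 21]. To our knowledge, Theorem 6 below is the first RIP guarantee for unmodified, randomly initialized SGD that extends past the landscape threshold.

**Dynamics between saddles.** Comparing escape times on a logarithmic scale is a known technique for diagonal linear networks [1, 13]. We combine it with the classical explicit solution of a matrix Riccati equation, as used for Oja's flow in [20].

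### Notation

We write $\mathcal H=\mathcal A^T\mathcal A$, acting on symmetric matrices, so that $\nabla f(x)=\mathcal H(xx^T-Z)x$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Eigenvalues and singular values are listed in decreasing order. We write $x_t$ for SGD and $x(t)$ for the gradient flow
$$\dot x=\mathcal H(Z-xx^T)\,x.\tag{3}$$
Under $(k+r,\delta)$-RIP with $\delta<1$, the polynomial $f$ is coercive. Every solution of (3) then converges to a critical point, by Łojasiewicz's theorem [8]. We assume $n\ge2$ throughout.

## 2 Key idea: A race away from the origin

This section is informal. Near the origin, (3) is close to the linear flow $\dot x=\mathcal H(Z)x$. Every direction starts at a size of about $e^{-\ell}$ and grows at its own rate. The first $k$ directions to reach constant size occupy the $k$ columns of $x$.

In rank one, with $Z=zz^T$, there is a single race. If $\delta<1/\sqrt2$, the leading eigenvector of $\mathcal H(Z)$ lies within $45^\circ$ of $\pm z$. The same constant keeps the nonlinear flow inside this cone until it enters a ball of radius $\|z\|/\sqrt2$ around $\pm z$. Inside that ball, the distance to $\pm z$ decreases.

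In rank two there are two races, and the first can bias the second. Let $Z$ have one very large eigenvalue and one equal to $1$. In the second race, a spurious minimum at $\delta\approx1/2$ leaves the wrong direction only half the growth rate of the true one. So the wrong direction needs a head start of more than $\ell/2$. While the large eigenvalue is being learned, RIP allows a third direction to grow by a factor of up to
$$e^{\beta\ell},\qquad\beta=\frac{\delta}{\sqrt{1-\delta^2}}\approx\frac1{\sqrt3}>\frac12.$$
An arbitrarily weak fixed coupling passes this gain to the wrong direction, losing only a constant factor. The wrong direction then wins.

With $j$ large eigenvalues on separate scales, these head starts add up. About $\sqrt k$ such eigenvalues suffice to advance $k$ wrong directions, which explains Theorem 5.

Finally, sampling noise depends on how $\mathcal H$ is factored as $\mathcal A^T\mathcal A$, whereas $f$ and $\delta$ do not. One factorization makes every sampled gradient vanish at the spurious minimum. SGD can then remain there forever.

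## 3 Recovery in rank one

The following guarantee needs RIP only of order two, whatever the search rank. We normalize $\|z\|=1$; the general case follows by rescaling $\alpha$ and $\eta$. (The proofs are in the Appendix.)

**Theorem 6 (Recovery).** *Let $Z=zz^T$ with $\|z\|=1$, let $1\le k\le n$, and let $\mathcal A$ satisfy $(2,\delta)$-RIP with $\delta<1/\sqrt2$. Put $\Lambda=m\max_i\|A_i\|^2$. There are constants $C_1,C_2$, depending only on $\delta$, with the following property. If $0<\varepsilon<1/2$ and*
$$0<\alpha\le(\varepsilon/n)^{C_1},\qquad0<\eta\le\alpha^{C_2}/\Lambda^2,$$
*then, with probability at least $1-\varepsilon$, SGD reaches $\|x_tx_t^T-Z\|_F\le\varepsilon$ within $C_2\eta^{-1}\log(1/\alpha)$ steps. If $k=1$, then on the same event $x_t$ converges linearly to $z$ or to $-z$.*

Taking equality in the bounds on $\alpha$ and $\eta$ gives a number of steps polynomial in $n$, $\Lambda$ and $1/\varepsilon$.

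## 4 Closed-form counterexamples

Fix $\delta\in(0,1)$, integers $0\le j<r\le k$, and an angle $\theta\in(0,\pi/2)$. Set $r'=r-j$, $k'=k-j$, and
$$\gamma=\frac{2\delta}{1+\delta},\qquad\beta=\frac\delta{\sqrt{1-\delta^2}},\qquad\mu=1-\gamma\cos^2\theta,\qquad\nu=\gamma\sqrt{\frac{r'}{k'}}\sin\theta\cos\theta.$$
The numbers $\mu$ and $\nu$ will be the rates of the true and the wrong directions in the last race.

**Theorem 7 (Failure).** *Suppose that*
$$\nu>1-\gamma\qquad\text{and}\qquad\frac\nu\mu+\frac{j\beta}{\sqrt{k'}}>1.\tag{4}$$
*For every $\varepsilon>0$, there is a rank-$r$ instance satisfying $(n,\delta)$-RIP, with a spurious local minimum $x_\star\in\mathbb R^{n\times k}$, that has the following property. For every $\alpha\in(0,1]$ and all sufficiently small $\eta$, with probability at least $1-\varepsilon$,*
$$x_tx_t^T\to x_\star x_\star^T\qquad\text{and}\qquad\inf_{t\ge0}f(x_t)\ge f(x_\star)/2>0.$$

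The first condition in (4) creates the minimum, and the second lets it win the race. The instance is built as follows.

**Time scales.** Substituting $\tan\psi$ as the variable shows that
$$\psi\mapsto\frac{\gamma\sin\psi\cos\psi}{1-\gamma\cos^2\psi}\quad\text{maps }(0,\pi/2)\text{ onto }(0,\beta].\tag{5}$$
By (4), we can choose $\psi$ so that
$$h=1-\gamma\cos^2\psi,\qquad\zeta=\frac{\gamma\sin\psi\cos\psi}{h\sqrt{k'}}\qquad\text{satisfy}\qquad1-\frac\nu\mu<j\zeta<1.$$
Next choose $\bar s$, and then a small $\omega\in(0,1/4)$, such that
$$2\omega<\frac{1-j\zeta}\nu<\bar s<\frac1\mu,\qquad j\zeta(1-4\omega)+\nu(\bar s-\omega)>1.\tag{6}$$
Put $s_0=0$. For $1\le l\le j$, put $s_l=\omega^{j+1-l}$ and $\lambda_l=1/(hs_l)>1$.

**Coupling.** Index the coordinates of $\mathbb R^{j+1}$ by $0,\dots,j$. Choose a unit vector $w$ with positive entries, and diagonal matrices $B_1,\dots,B_j$, such that
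$$B_0:=ww^T,\ B_1,\dots,B_j\ \text{ are orthonormal},\qquad(B_l)_{ll}\ge1-\omega\quad(l\ge1).$$
To do so, take $w$ close to the zeroth coordinate vector. Apply Gram–Schmidt to $(w_i^2)_i$ followed by the other coordinate vectors, and use the last $j$ outputs as the diagonals.

**Instance.** Decompose $\mathbb R^n=U\oplus N\oplus W\oplus G$, where:

- $U$ has an orthonormal basis $u_1,\dots,u_j$;
- $N$ has dimension $r'$ and orthogonal projector $P_N$;
- $W=\mathbb R^{j+1}\otimes\mathbb R^{k'}$;
- $G$ holds all remaining dimensions.

Define $Z_U=\sum_{l=1}^j\lambda_lu_lu_l^T$ and $Z=Z_U+P_N$. Define also
$$E_0=\frac{\cos\theta}{\sqrt{r'}}P_N-\frac{\sin\theta}{\sqrt{k'}}B_0\otimes I,\qquad E_l=\cos\psi\,u_lu_l^T-\frac{\sin\psi}{\sqrt{k'}}B_l\otimes I\quad(1\le l\le j),$$
$$\mathcal H(X)=X-\gamma\sum_{l=0}^j\langle E_l,X\rangle E_l.\tag{7}$$
The $E_l$ are orthonormal, so the eigenvalues of $\mathcal H$ are $1$ and $1-\gamma$. Multiplying $\mathcal H$ by $1+\delta$ turns them into $1\pm\delta$, which gives $(n,\delta)$-RIP. We omit this scaling below. The spurious minimum is
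$$x_\star x_\star^T=M_\star:=Z_U+\sigma B_0\otimes I,\qquad\sigma=\frac\nu{1-\gamma\sin^2\theta}.\tag{8}$$

**Measurements.** Take $m=n(n+1)/2$ and $\mathcal A=\mathcal O\mathcal H^{1/2}$. The isometry $\mathcal O$ from symmetric matrices onto $\mathbb R^m$ is chosen so that $\mathcal A(M_\star-Z)$ is supported on the first coordinate.

## 5 Conclusions

Whether SGD needs a benign landscape depends on the rank. In rank one, a small random initialization avoids every spurious local minimum up to the RIP constant of convex recovery. From rank two onward, learning a large eigenvalue can push the iterate toward a spurious minimum, and the landscape threshold $1/2$ is exact. The same conclusion holds asymptotically under overparameterization.

The negative results concern a single run with a small step size, where the admissible step depends on the instance and on $\alpha$. They do not rule out gains from large steps or from many restarts. The exact value of $\delta_{\rm SGD}(r,k)$ for fixed $k>r$ also remains open.

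## A Proofs of Main Results

### A.1 Technical lemmas

The first two lemmas transfer statements from the flow to SGD. Both use standard stochastic approximation arguments [16] and martingale maximal inequalities [18].

**Lemma 8 (Tracking).** *Let $x(0)=x_0$, and suppose $\|x(t)\|_F\le R-1$ on $[0,T]$. On the ball of radius $R$, let $\nabla f$ be $L$-Lipschitz and let $\|\nabla f_i\|_F\le B$ for all $i$. If $0<\varepsilon\le1$ and $\eta LBTe^{LT}\le\varepsilon$, then*
$$\Pr\Big\{\max_{t\le T/\eta}\|x_t-x(\eta t)\|_F>\varepsilon\Big\}\le4\eta B^2Te^{2LT}/\varepsilon^2.$$

*Proof.* Stop SGD when the error $d_t=\|x_t-x(\eta t)\|_F$ first exceeds $\varepsilon$. An Euler step for the flow has error at most $\eta^2LB/2$. Up to the stopping time, therefore,
$$d_t\le\eta L\sum_{s<t}d_s+\|\xi_t\|_F+\tfrac12\eta LBT,\qquad\xi_t=\eta\sum_{s<t}\big(\nabla f_{i_s}(x_s)-\nabla f(x_s)\big).$$
The stopped martingale $\xi_t$ has second moment at most $\eta B^2T$. By Doob's inequality, its norm stays below $\varepsilon e^{-LT}/2$ except with the stated probability. Grönwall's inequality then gives $d_t\le\varepsilon$. ∎

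**Lemma 9 (Capture).** *Let $d(x)$ be the distance from $x$ to the orbit $\{x_\star Q:Q\in O(k)\}$, and let $\bar x$ be a nearest point of the orbit. Suppose that, whenever $d(x)\le R$,*
$$\langle\nabla f(x),x-\bar x\rangle\ge c\,d(x)^2,\qquad\|\nabla f_i(x)\|_F\le C\,d(x)\quad\text{for all }i,\tag{9}$$
*where $c,C>0$. If $\eta<c/C^2$ and $d(x_0)<R$, then with probability at least $1-d(x_0)^2/R^2$ we have $d(x_t)^2\le R^2(1-c\eta)^t$ for all $t$.*

*Proof.* While $d(x_t)\le R$,
$$\mathbb E[d(x_{t+1})^2\mid x_t]\le\mathbb E[\|x_{t+1}-\bar x_t\|_F^2\mid x_t]\le(1-2c\eta+C^2\eta^2)d(x_t)^2\le(1-c\eta)d(x_t)^2.$$
So $d(x_t)^2/(1-c\eta)^t$, stopped when it first exceeds $R^2$, is a nonnegative supermartingale. Apply the maximal inequality. ∎

In the next two lemmas, $Z=zz^T$ with $\|z\|=1$, the map $\mathcal A$ satisfies $(2,\delta)$-RIP, and $g:=1-\sqrt2\delta>0$. Symmetric matrices whose ranges lie in a fixed plane form a linear space of matrices of rank at most two. Hence, for any two of them,
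$$|\langle F,\mathcal H(E)\rangle-\langle F,E\rangle|\le\delta\|E\|_F\|F\|_F.\tag{10}$$

**Lemma 10 (Initial direction).** *The two largest eigenvalues of $\mathcal H(Z)$ differ by at least $g$. Its leading unit eigenvector $u$ satisfies $2\langle u,z\rangle^2-1\ge g$.*

*Proof.* Compress $\mathcal H(Z)$ to any plane containing $z$. By (10), the compression is within Frobenius distance $\delta$ of $zz^T$. Let $d\ge0$ be its eigenvalue gap and $v$ a leading unit eigenvector. Taking traceless parts gives
$$\big\|d\sqrt2(vv^T-I/2)-\sqrt2(zz^T-I/2)\big\|_F\le1-g.$$
The matrices $\sqrt2(vv^T-I/2)$ and $\sqrt2(zz^T-I/2)$ have unit norm, and their inner product is $2\langle v,z\rangle^2-1$. Thus $d\ge g$ and
$$2\langle v,z\rangle^2-1\ge\sqrt{1-(1-g)^2}\ge g.$$
A plane containing $u$ and $z$ gives the second claim.

A second unit eigenvector $u'\perp u$ then has $\langle u',z\rangle^2<1/2$. It is therefore the trailing eigenvector of the compression to a plane containing $u'$ and $z$. Its eigenvalue is at most $\lambda_{\max}(\mathcal H(Z))-g$. ∎

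**Lemma 11 (Cone and ball).** *For $x\in\mathbb R^n$, write $p=\langle x,z\rangle$, $q=\|x-pz\|$ and $V(x)=p^2-q^2$.*

*(a) If $q<p\le1/2$, then $\dot V\ge gV$ along (3).*

*(b) If $\|x-z\|\le1/\sqrt2$, then $\langle\nabla f(x),x-z\rangle\ge\|x-z\|^2/40$.*

*Consequently, a flow started as in (a) enters the ball in (b) within time $g^{-1}\log(1/V(x(0)))$, and then converges exponentially to $z$.*

*Proof.* (a) Put $a=p^2\le1/4$ and $q^2=sa$, where $0\le s<1$. In a plane containing $z$ and $x$, we have $\dot V=\langle F,\mathcal H(E)\rangle$ with
$$F=2a\begin{bmatrix}1&0\\0&-s\end{bmatrix},\qquad E=Z-xx^T=\begin{bmatrix}1-a&-a\sqrt s\\-a\sqrt s&-sa\end{bmatrix}.$$
Since $1-a\ge3a$,
$$\begin{aligned}\frac{2\langle F,E\rangle^2-\|F\|_F^2\|E\|_F^2}{4a^2}&=2(1-a+s^2a)^2-(1+s^2)\big((1-a)^2+(2s+s^2)a^2\big)\\&\ge(1-s^2)(1-a)^2+4s^2a(1-a)-6a^2\ \ge\ 3a^2.\end{aligned}$$
Also $\langle F,E\rangle>0$, so the cosine of the angle between $E$ and $F$ is at least $1/\sqrt2$. By (10),
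$$\dot V\ge\frac g{\sqrt2}\|F\|_F\|E\|_F\ge\frac g{\sqrt2}\cdot2a\cdot\frac34\ge gV.$$

(b) As in [4, 15], put $\Delta=x-z$, $F=x\Delta^T+\Delta x^T$ and $E=xx^T-Z=F-\Delta\Delta^T$. We may assume $\Delta\ne0$. Direct expansion gives
$$\langle F,E\rangle=2p\|\Delta\|^2+2\langle x,\Delta\rangle^2,\qquad\|F\|_F^2\|E\|_F^2-\langle F,E\rangle^2=2q^2\|\Delta\|^4.$$
On the ball, $q\le p$ and $p>1/4$. The angle between $E$ and $F$ thus has tangent at most $1/\sqrt2$, so its cosine is at least $\sqrt{2/3}>\delta+1/10$. By (10),
$$\langle\nabla f(x),\Delta\rangle=\tfrac12\langle F,\mathcal H(E)\rangle\ge\tfrac1{20}\langle F,E\rangle\ge\tfrac1{40}\|\Delta\|^2.$$

For the last assertion, $V$ stays positive and grows exponentially until $p=1/2$. At that time, $\|x-z\|^2=1/4+q^2<1/2$. ∎

The last lemma concerns the instance of Section 4.

**Lemma 12 (Spurious minimum).** *The point $x_\star$ in (8) is a spurious local minimum, and (9) holds near its orbit.*

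*Proof.* We have $\langle E_l,Z-M_\star\rangle=0$ for $l\ge1$, and
$$\langle E_0,Z-M_\star\rangle=\frac{\sqrt{r'}\cos\theta}{1-\gamma\sin^2\theta}.$$
Substituting into (7) gives
$$\mathcal H(Z-M_\star)=\sigma'P_N,\qquad\sigma'=\frac{1-\gamma}{1-\gamma\sin^2\theta}.$$
Hence $\nabla f(x_\star)=0$. Only the first measurement has a nonzero residual, so $\nabla f_i(x_\star)=0$ for every $i$. The same holds on the whole orbit.

The matrix $M_\star$ has rank $k$. Its nonzero eigenvalues all exceed $\sigma'$, because $\sigma>\sigma'$ by (4) and $\lambda_l>1>\sigma'$. With $F=x_\star\Delta^T+\Delta x_\star^T$, the Hessian is
$$\langle\nabla^2f(x_\star)\Delta,\Delta\rangle=\tfrac12\langle F,\mathcal H(F)\rangle-\sigma'\|P_N\Delta\|_F^2.$$
Split $F=F_1+F_2$ according to $\Delta=P_N\Delta+(I-P_N)\Delta$. The matrix $F_1$ is orthogonal to $F_2$ and to every $E_l$. The Hessian is therefore at least
$$\big(\sigma_k(x_\star)^2-\sigma'\big)\|P_N\Delta\|_F^2+\tfrac12(1-\gamma)\|F_2\|_F^2.$$
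This is positive unless $F=0$, which means $\Delta=x_\star\Omega$ with $\Omega$ skew-symmetric. These directions are tangent to the orbit, whereas $x-\bar x$ is normal to it. Taylor expansion at $\bar x$ gives local minimality and (9). ∎

### A.2 Proof of Theorem 6

RIP and Cauchy–Schwarz give $\|\mathcal H(M)\|\le2\|M\|_*$. On a ball of fixed radius, $\nabla f$ therefore has an absolute Lipschitz constant, and $\|\nabla f_i\|_F=O(\Lambda)$. Also $\Lambda\ge\|\mathcal A(Z)\|^2\ge1-\delta$. Let $\mu_1\ge\mu_2$ be the top eigenvalues of $\mathcal H(Z)$, so that $1-\delta\le\mu_1\le2$. Let $g$ and $u$ be as in Lemma 10.

**Alignment.** Along the flow, put $a=\|x^Tu\|$ and $\rho=\|(I-uu^T)x\|_F/a$. Since $\|\mathcal H(xx^T)\|\le2\|x\|_F^2$ and $\mathcal H\succeq0$,
$$\frac{\dot a}a\ge\mu_1-2\|x\|_F^2(1+\rho),\qquad\dot\rho\le-g\rho+2\|x\|_F^2(1+\rho)^2,\qquad\|x(t)\|_F\le e^{2t}\|x(0)\|_F.\tag{11}$$
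With probability at least $1-\varepsilon/2$, we have $\|\Gamma^Tu\|\ge\varepsilon/4$ and $\|\Gamma\|_F\le2n/\sqrt\varepsilon$. We work on this event, where $\rho(0)\le\bar\rho:=8n\varepsilon^{-3/2}$.

Let $T_1=(2/g)\log(8\bar\rho/g)$. If $C_1$ is large, the last bound in (11) keeps $\|x\|_F$ so small on $[0,T_1]$ that $\dot\rho\le-g\rho/2$ whenever $g/8\le\rho\le\bar\rho$. It also ensures that $a$ increases there. Thus $\rho(T_1)\le g/8$.

Let $T_2>T_1$ be the first time at which $\|x\|_F=g/8$. Until then, (11) gives $\dot\rho<0$ at $\rho=g/8$. Hence, on $[T_1,T_2]$,
$$\rho\le g/8,\qquad\dot a/a\ge\mu_1-g^2/16>1/5.$$
It follows that $T_2=O_\delta(\log(1/\alpha))$. The last bound in (11) also gives $T_2-T_1\ge\frac14\log(1/\alpha)$ when $C_1$ is large.

**Reduction to one column.** On $[T_1,T_2]$, the product $\sigma_1(x)\sigma_2(x)$ grows at exponential rate at most $\mu_1+\mu_2+g^2/16$. This follows by applying (3) to the second exterior power of $x$. So $\sigma_1\sigma_2/a^2$ decays at rate at least $g-3g^2/16\ge g/2$. Therefore
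$$\sigma_2(x(T_2))\le\alpha^{g/8},$$
where $\sigma_2=0$ if $k=1$.

Let $\tilde xe^T$, with $\|e\|=1$, be a best rank-one approximation of $x(T_2)$. Its Frobenius error is at most $\sqrt n\,\alpha^{g/8}$. We have $g/8\ge\|\tilde x\|\ge a\ge g/16$, and the sine of the angle between $\tilde x$ and $\pm u$ is at most $g/8$. Lemma 10 then gives
$$V(\tilde x)\ge\tfrac34g\|\tilde x\|^2.$$
After replacing $z$ by $-z$ if needed, Lemma 11 applies to $\tilde x$.

The flow from $\tilde xe^T$ is the one-column flow from $\tilde x$, multiplied by $e^T$. It comes within $\varepsilon/100$ of $ze^T$ in time $T_3=O_\delta(\log(1/\varepsilon))$. For large $C_1$, Grönwall's inequality gives
$$\|x(T_2+T_3)-ze^T\|_F\le\varepsilon/100+e^{O(T_3)}\sqrt n\,\alpha^{g/8}\le\varepsilon/50.$$
Up to this time, the trajectory stays in the ball of radius $3$.

**Passage to SGD.** Apply Lemma 8 with $T=T_2+T_3=O_\delta(\log(1/\alpha))$. If $C_2$ is large, then $\|x_t-ze^T\|_F\le\varepsilon/10$ at $t=\lfloor T/\eta\rfloor$, except with probability $\varepsilon/4$. This implies $\|x_tx_t^T-Z\|_F\le\varepsilon$.

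For $k=1$, Lemma 11(b) gives (9) with $R=1/\sqrt2$, $c=1/40$ and $C=O(\Lambda)$. Lemma 9 then gives linear convergence, with an additional failure probability of at most $\varepsilon^2/50$. ∎

### A.3 Proof of Theorem 7

Realize the initializations for all $n$ as the first $n$ rows of one infinite Gaussian matrix $\Gamma$, with the rows of $G$ listed last. We prove the following.

**Claim.** *Almost surely, for every sequence $\alpha_n\in(0,1]$, the flow from $\alpha_n\Gamma$ satisfies $x(t)x(t)^T\to M_\star$ for all large $n$.*

The claim implies that, for some $n$, the flow converges to $M_\star$ with probability at least $1-\varepsilon/2$ for every $\alpha\in(0,1]$. Along such a trajectory, $f\ge f(x_\star)$. By Lemma 8, SGD follows it into any prescribed neighborhood of the orbit, with probability tending to one as $\eta\to0$. Lemmas 9 and 12, with dominated convergence over $\Gamma$, then give the theorem.

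**Step 1: An explicit formula.** Put $M=xx^T$ and
$$D(t)=Z-\gamma\sum_{l=0}^j\langle E_l,Z-M(t)\rangle E_l.$$
Then $\dot M=DM+MD-2M^2$. The matrix $D$ is block diagonal. It vanishes on $G$, is scalar on $N$ and on each $u_l$, and equals $K\otimes I$ on $W$, where $K=\sum_{l=0}^jc_l(t)B_l$. The solution of $\dot\Phi=D\Phi$, $\Phi(0)=I$, thus has the form
$$\Phi=\operatorname{diag}(e^{a_1},\dots,e^{a_j})\oplus e^{a_0}I\oplus(\phi\otimes I)\oplus I,\qquad\dot\phi=K\phi.$$
Write $M_N$ and $M_W$ for diagonal blocks of $M$. Put $m_l=u_l^TMu_l$ and $d_l=\langle B_l\otimes I,M_W\rangle$. For $l\ge1$,
$$\dot a_l=1/s_l+(1-h)m_l+O(|d_l|),\qquad c_l=\zeta h(\lambda_l-m_l)+O(|d_l|),\tag{12}$$
while
$$\dot a_0=\mu+O(\|M_N\|+\|M_W\|),\qquad c_0=\nu\Big(1-\frac{\operatorname{tr}M_N}{r'}\Big)+\frac{\gamma\sin^2\theta}{k'}d_0.\tag{13}$$

Let $K_0$ be the value of $K$ when $M=0$. Its off-diagonal entries are positive. By the Perron–Frobenius theorem [12], its top eigenvalue is simple and has a positive unit eigenvector $v$.

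Stack $\Gamma_U$ and $(v^T\otimes I)\Gamma_W$ to form a $k\times k$ Gaussian matrix $\Gamma_*$. Almost surely, $\Gamma_*$ is invertible and $\Gamma_G^T\Gamma_G/n\to I$. Fix such a $\Gamma$. Differentiating verifies that
$$M=Y\Sigma^{-1}Y^T,\qquad Y=\Phi\Gamma\Gamma_*^{-1},\qquad\Sigma=\alpha^{-2}\Gamma_*^{-T}\Gamma_*^{-1}+2\int_0^tY^TY.\tag{14}$$
Here $Y_U=[\operatorname{diag}(e^{a_l}),\,0]$. Set
$$y(t)=\phi(t)v,\qquad q(t)=\alpha^{-2}+nt,\qquad\ell=\tfrac12\log(\alpha^{-2}+n)\to\infty.$$

Below, $\tau>0$ is a small constant. The positive constants $c,C$, and those in $O(\cdot)$, may depend on $\Gamma$ and on the parameters of Section 4. They do not depend on $\tau$, $n$ or $\alpha$. We fix $\tau$ first and then let $n\to\infty$.

**Step 2: Bounded times.** The first term of $\Sigma$ and the rows in $G$ give $\Sigma\succeq cqI$. The block of $M$ on $U\oplus N\oplus W$ is therefore $O(\|\Phi\|^2/q)$, and so is $D-\mathcal H(Z)$. For fixed $t_1$,
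$$\int_0^{t_1}\frac{dt}{q(t)}\le\frac{\log(1+nt_1)}n\to0.$$
A continuity argument with Grönwall's inequality gives
$$\Phi(t)\to e^{t\mathcal H(Z)}\quad\text{uniformly on }[0,t_1].\tag{15}$$
Moreover,
$$\frac d{dt}\operatorname{tr}M\le2\|Z\|_F\operatorname{tr}M-\frac{2(1-\gamma)}k(\operatorname{tr}M)^2.$$
So $M$ and $D$ are $O(1)$ for $t\ge1$, whatever the initial point.

Let $T$ be the first $t\ge1$ at which
$$\|y(t)\|^2=\tau q(t),\qquad\text{or}\qquad e^{2a_0(t)}=\tau q(t),\qquad\text{or}\qquad t=\bar s\ell.\tag{16}$$
By (15), $T\to\infty$. On $[1,T]$, we have $\log q=2\ell+O(\log\ell)$.

**Step 3: The wrong directions move together.** On $[1,T]$, (14) gives $\|M_N\|=O(\tau)$. Since $d_0\ge0$, (13) gives $c_0\ge\nu/2$.

The matrices $B_1,\dots,B_j$ are diagonal, so the off-diagonal entries of $K$ are bounded below by a positive constant. The equation $\dot\phi=K\phi$ is thus cooperative [17]: its propagators are entrywise nonnegative. Over a unit time interval, all their entries lie in $[c,C]$. Together with (15), this gives, on $[1,T]$,
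$$y_i\ge c\|y\|\ \text{ for all }i,\qquad\|\phi\|\le C\|y\|,\qquad\|M_W\|=O(\tau).\tag{17}$$
In particular, $c_0=\nu+O(\tau)$ and $\dot a_0=\mu+O(\tau)$. Since $\mu\bar s<1$, we get $e^{2a_0}=o(q)$ on $[1,T]$. The second alternative in (16) never occurs.

Taking $t_1$ large in (15) makes every ratio $\phi_{ii'}(t_1)/(y_i(t_1)v_{i'})$ arbitrarily close to one. Nonnegative propagators preserve such two-sided bounds. Hence
$$\phi(t)=y(t)v^T+o(\|y(t)\|)\qquad\text{as }n\to\infty\text{ and }t\to\infty\text{ with }t\le T.\tag{18}$$
Finally, $\sum_iw_i^2(B_l)_{ii}=0$ for $l\ge1$. By Cauchy–Schwarz,
$$\frac d{dt}\sum_iw_i^2\log y_i=c_0\Big(\sum_iw_iy_i\Big)\Big(\sum_i\frac{w_i^3}{y_i}\Big)\ge c_0.\tag{19}$$
By (17) and (19), $\|y(s)\|\le Ce^{-\nu(t-s)/2}\|y(t)\|$ for $1\le s\le t\le T$. The function $e^{a_0}$ also grows exponentially. Therefore $\int_0^t(\|\phi\|^2+e^{2a_0})=O(q(t))$. On $[1,T]$, we conclude that
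$$\Sigma=\operatorname{diag}(J_1,\dots,J_j,0,\dots,0)+Q,\qquad J_l=2\int_0^te^{2a_l},\qquad cqI\preceq Q\preceq CqI.\tag{20}$$

**Step 4: The eigenvalue $\lambda_l$ is learned near time $s_l\ell$.** All statements in this step concern $t\in[1,T]$. Taking a Schur complement in (20) gives
$$m_l=\frac{e^{2a_l}}{J_l+q_l},\qquad cq\le q_l\le Cq.$$
While $m_l\le\tau$, (12) gives $a_l\le(1/s_l+O(\tau))t+O(1)$. Also $m_l\le Ce^{2a_l-2\ell}$. So $m_l\le\tau$ until time $s_l\ell-O(\tau\ell)$.

Conversely, $\dot a_l\ge1/s_l-O(\tau)$ throughout. After time $s_l\ell+O(\tau\ell)$, we therefore have $J_l/q\ge e^{\tau\ell}$. From then on, $m_l=(1+o(1))p_l$, where $p_l=e^{2a_l}/J_l$.

The quantity $p_l$ is bounded above because $M$ is. It is bounded away from zero because $\dot a_l\ge c$. By (12),
$$\dot p_l=2p_l(\dot a_l-p_l)=2p_l\big(h(\lambda_l-p_l)+O(\tau)\big).$$
After a further time $O(\log(1/\tau))$, it follows that $m_l=\lambda_l+O(\tau)$.

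Thus, outside a window of length $O(\tau\ell)$ around $s_l\ell$,
$$c_l(t)=\frac\zeta{s_l}\mathbf 1\{t<s_l\ell\}+O(\tau).\tag{21}$$
Inside the window, $c_l=O(1)$.

**Step 5: The wrong directions win.** Since $\|B_l\|\le1$, (21) gives
$$\log\|y(T)\|\le j\zeta\ell+\nu T+O(\tau\ell).$$
By (6) and (16), this forces $T\ge2\omega\ell$ for small $\tau$. So all the windows in Step 4 end at least $\omega\ell/2$ before $T$.

For a lower bound, use $\dot y_l\ge K_{ll}y_l$ on $[s_{l-1}\ell,s_l\ell]\cap[1,T]$. Outside the windows,
$$K_{ll}\ge\frac\zeta{s_l}(1-\omega)-\sum_{i>l}\frac\zeta{s_i}-O(\tau)\ge\frac\zeta{s_l}(1-3\omega)-O(\tau).$$
Since $s_{l-1}\le\omega s_l$, this interval increases $\log y_l$ by at least $\zeta(1-4\omega)\ell-O(\tau\ell)$. By (17), the same gain applies to $\log\|y\|$ up to $O(1)$. Using (19) on the remaining interval gives
$$\log\|y(T)\|\ge j\zeta(1-4\omega)\ell+\nu(T-\omega\ell)-O(\tau\ell).$$
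But $\log\|y(T)\|\le\ell+O(\log\ell)$ by (16). The last inequality in (6) rules out $T=\bar s\ell$. Hence
$$\|y(T)\|^2=\tau q(T).\tag{22}$$

**Step 6: The limiting trajectory.** By (14), the trajectory uses only the $k$-dimensional subspace $\operatorname{range}(\Gamma_G)$ of $G$. Identify this subspace with $\mathbb R^k$. The shifted trajectories $M(T+\cdot)$ are then bounded solutions of one differential equation that does not depend on $n$.

Every subsequence therefore has a further subsequence that converges locally uniformly to a solution $M^\infty$ defined on all of $\mathbb R$. We may also assume that $y(T+t)/\|y(T+t)\|$ converges to some $\hat y(t)$, locally uniformly for $t\le0$.

Fix $t\le0$ and evaluate (14) at time $T+t$. Let $S=\operatorname{diag}(\sqrt{J_1},\dots,\sqrt{J_j})\oplus\sqrt q\,I_{k'}$, and let $Q_{22}$ be the last $k'\times k'$ block of $Q$. Since $J_l/q\to\infty$, (18) and (20) give
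$$S^{-1}\Sigma S^{-1}=I_j\oplus(Q_{22}/q)+o(1),$$
$$Y_US^{-1}=[\operatorname{diag}(\sqrt{p_l}),\,0],\qquad Y_WS^{-1}=[0,\,(y/\sqrt q)\otimes I]+o(1).$$
The rows of $YS^{-1}$ in $N$ and $G$ vanish in the limit, because $e^{2a_0}=o(q)$ and $n/q\le1/(T+t)$. Thus, for $t\le0$,
$$M^\infty=\sum_{l=1}^jm_lu_lu_l^T+\hat y\hat y^T\otimes R,\qquad m_l=\lambda_l+O(\tau),\qquad\|R\|=O(\tau).$$
Here $R=\lim\|y\|^2Q_{22}^{-1}$, so $R(0)\succeq c\tau I$ by (22).

We next show that $\hat y=w$ and $m_l=\lambda_l$. Put $\chi=\hat y/(w^T\hat y)-w$ and $\xi=\sup_{t\le0}\|\chi(t)\|$. By (17), $\xi=O(1)$. Since $w^TB_lw=0$ for $l\ge1$, we have $d_l=O(\tau\xi)$. Hence
$$\dot m_l=2m_l\big(h(\lambda_l-m_l)+O(\tau\xi)\big).$$
Integrating from $-\infty$ gives $m_l-\lambda_l=O(\tau\xi)$. By (12), $K=c_0ww^T+O(\tau\xi)$, and so
$$\dot\chi=-c_0\chi+O(\tau\xi).$$
Integrating from $-\infty$ again gives $\xi\le C\tau\xi$. For small $\tau$, this forces $\xi=0$. Therefore
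$$M^\infty(0)=Z_U+ww^T\otimes R(0),\qquad R(0)\succ0.$$

Matrices of this form remain of this form under the flow, with
$$\dot R=2\Big(\nu+\frac{\gamma\sin^2\theta}{k'}\operatorname{tr}R\Big)R-2R^2.$$
Any positive eigenvalue of $R$ below $\nu$ increases, so $R$ stays uniformly positive definite. The flow converges to an equilibrium, and the only positive definite equilibrium is $R=\sigma I$. Hence $M^\infty(t)\to M_\star$.

By Lemma 12, the orbit of $x_\star$ attracts a neighborhood of itself under (3). The original flows therefore converge to $M_\star$ for all large $n$ in the chosen subsequence. Since the initial subsequence was arbitrary, the claim follows. ∎

### A.4 Proof of Theorems 4 and 5

**Lower bounds.** Let $\delta<\delta_{\rm land}(r,k)$. Every solution of (3) converges to a critical point. By Theorem 2, each critical point with $xx^T\ne Z$ has a negative Hessian eigenvalue. At such a point, the derivative of the time-one map has an eigenvalue greater than one.

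For a $C^1$ map with everywhere invertible derivative, the points that converge to such fixed points form a null set [7]. So the flow recovers $Z$ from almost every initial point, and Lemma 8 gives $P(\alpha)=1$. Hence $\delta_{\rm SGD}\ge\delta_{\rm land}$. Theorem 6 gives $\delta_{\rm SGD}(1,1)\ge1/\sqrt2$.

**Upper bounds.** By Theorem 7, it suffices to verify (4) in three cases.

1. Let $\delta>\sqrt{k/(k+r)}$, so that $\beta>\sqrt{k/r}$. Take $j=0$, and let $\theta$ maximize the function in (5). Then $\nu/\mu=\beta\sqrt{r/k}>1$, and $\nu>\mu>1-\gamma$. For $k=r=1$, this gives $\delta_{\rm SGD}(1,1)\le1/\sqrt2$.

2. Let $k=r\ge2$ and $\delta>1/2$. Take $j=r-1$ and $\theta=\pi/4$. Then $\gamma>2/3$, so $\nu=\gamma/2>1-\gamma$. Also $\nu/\mu=\delta$, so the left side of the second condition is at least $\delta+\beta>1/2+1/\sqrt3>1$.

3. Let $j=\lceil\sqrt{3k}\,\rceil<r$ and $\delta>\delta_{\rm land}(r',k')$. Take $\theta=\pi/4$. The condition $\nu>1-\gamma$ is then equivalent to $\delta/(1-\delta)>\sqrt{k'/r'}$, which is the assumption on $\delta$. Since $\delta>1/2$, we have $\beta>1/\sqrt3$, and so $j\beta/\sqrt{k'}>1$. ∎
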